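# The Optimal Linear Rate for a Quadratic plus a Smooth Convex Energy, with Application to Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

We present the Two-Point Quadratic Proxy (TQP), a first-order algorithm for minimizing the sum of a quadratic with spectrum in $[\mu,\mu+\alpha]$, $\mu>0$, and a convex function with $\beta$-Lipschitz gradient. It evaluates the two terms at different points. From every starting point its error is at most $2\sqrt2\,\rho^n/(1-\rho)$ times the initial error, where $\rho\in(0,1)$ solves
$$\frac{\mu\rho}{(1-\rho)^2}=\frac\alpha4+\frac\beta{2-\rho}.$$
In high dimension, no deterministic method that queries the two terms simultaneously, once per round, can guarantee a factor below $\rho^n$. Whenever $\alpha>0$, the rate is strictly better than $1-1/\sqrt\kappa$ with $\kappa=(\mu+\alpha+\beta)/\mu$. The latter is the rate proved for the Accelerated Quadratic Proxy on a quadratic model, and the optimal rate for unstructured smooth strongly convex functions.

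For nonconvex mesh energies with locally Lipschitz Hessian, we deduce a convergence theorem whose constants do not depend on the mesh. It requires an element-wise estimate of a nondegenerate minimizer, to an accuracy that is also independent of the mesh.

**Keywords:** first order methods, acceleration, lower bounds, preconditioning, simplicial meshes

## 1 Introduction

Deformation and parameterization energies are often close to quadratic, but are rarely quadratic. The Accelerated Quadratic Proxy (AQP) of Kovalsky, Galun and Lipman [2016] minimizes them by combining momentum with a prefactorized Laplacian. Its convergence result (their Theorem 1) is
$$\|\mathbf e_n\|\le c\,(1-1/\sqrt\kappa)^n,\tag{1}$$
where $\kappa$ is the condition number of the preconditioned Hessian $Q$ at a minimizer. The proof replaces the energy by its second-order expansion and uses a constant step.

Two improvements of (1) are known to be optimal, each in its own setting. For quadratics, the heavy-ball method has the faster rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, but it can cycle on other strongly convex functions. For general smooth strongly convex functions, the triple momentum method attains the rate in (1) globally. The goal of this work is to determine the optimal rate between these extremes, when the energy is a quadratic plus a smooth convex remainder.

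We make two observations. First, to converge at rate $\rho$, each term consumes a definite amount of strong convexity, and the two amounts add. Second, a method can realize this sum by evaluating the terms at two different averages of one underlying sequence.

This gives a global upper bound (Theorem 1) and a lower bound with the same rate for deterministic methods with simultaneous queries (Theorem 2). For ill-conditioned problems,
$$1-\rho\sim\sqrt{\frac{\mu}{\alpha/4+\beta}},\qquad\text{compared with}\qquad\frac1{\sqrt\kappa}\sim\sqrt{\frac{\mu}{\alpha+\beta}}.$$
Quadratic curvature therefore costs a quarter as much as general curvature, even when both are present.

We then return to meshes. With a fixed step, AQP can invert an element in its first iteration from starting points arbitrarily close to the minimizer (Proposition 1). Given a sufficiently accurate element-wise estimate of the minimizer, TQP with a cutoff converges at nearly the heavy-ball rate, uniformly over all meshes (Theorem 3).

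## 2 Approach

We consider the problem
$$\min_{\mathbf x}\ f(\mathbf x)=\tfrac12\mathbf x^TC\mathbf x+g(\mathbf x)\qquad\text{s.t.}\quad A\mathbf x=\mathbf b.\tag{2}$$
Here $C$ is symmetric and $A$ has full row rank. A symmetric matrix $H$, positive definite on $\ker A$, serves as preconditioner; on a mesh it is the Laplacian. On $\ker A$ we write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^TH\mathbf v$, with norm $\|\cdot\|$. We denote by $\mathsf P\mathbf r$ the solution $\mathbf p$ of
$$\begin{bmatrix}H&A^T\\A&0\end{bmatrix}\begin{bmatrix}\mathbf p\\\boldsymbol\lambda\end{bmatrix}=\begin{bmatrix}\mathbf r\\0\end{bmatrix}.$$
Thus $\mathsf P\nabla g$ is the gradient of $g$ on the feasible set for this inner product.

**Assumptions.** Let $\mu>0$ and $\alpha,\beta\ge0$, with $\alpha+\beta>0$. We assume that $g$ is continuously differentiable and that, for all $\mathbf v\in\ker A$ and all feasible $\mathbf x,\mathbf y$,
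$$\mu\|\mathbf v\|^2\le\mathbf v^TC\mathbf v\le(\mu+\alpha)\|\mathbf v\|^2,\qquad 0\le(\nabla g(\mathbf x)-\nabla g(\mathbf y))^T(\mathbf x-\mathbf y)\le\beta\|\mathbf x-\mathbf y\|^2.\tag{3}$$
Then (2) has a unique minimizer $\mathbf x_*$. A remainder with some negative curvature fits (3) after a multiple of $\mathbf x^TH\mathbf x$ is moved between the terms, provided $\mu$ stays positive.

**Rate.** Let $\rho\in(0,1)$ solve
$$\mu=\mu_1+\mu_2,\qquad\mu_1=\alpha\,\frac{(1-\rho)^2}{4\rho},\qquad\mu_2=\beta\,\frac{(1-\rho)^2}{\rho(2-\rho)}.\tag{4}$$
Both fractions decrease from $\infty$ to $0$, so $\rho$ exists and is unique.

> **Algorithm 1: Two-Point Quadratic Proxy (TQP)**
>
> **Data:** feasible $\mathbf x_0$; parameters $\mu,\alpha,\beta$
>
> $\gamma=\dfrac{1-\rho}{2-\rho},\qquad\theta=\dfrac{\rho^2}{(1+\rho)(2-\rho)},\qquad\omega=\dfrac{\alpha(1-\rho^2)+4\beta\gamma(1+\theta)}{4\rho}$
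>
> $\mathbf x_{-1}=\mathbf y_{-1}=\mathbf z_{-1}=\mathbf y_0=\mathbf z_0=\mathbf x_0$
>
> **for** $n=0,1,\dots$ **do**
>
> *Quadratic proxy:*
> $$\mathbf p_n=\mathsf P\big[C\mathbf x_n+(1+\theta)\nabla g(\mathbf y_n)-\theta\nabla g(\mathbf y_{n-1})\big]$$
> *Acceleration:*
> $$\omega\,\mathbf z_{n+1}=\big(\mu+\tfrac\alpha2\big)\mathbf x_n-\tfrac{\alpha\rho}2\,\mathbf x_{n-1}+\beta\gamma\big[(1+\theta+\theta/\rho)\mathbf z_n-\theta\mathbf z_{n-1}\big]-\mathbf p_n$$
> *Averaging:*
> $$\mathbf x_{n+1}=\rho^2\mathbf x_{n-1}+(1-\rho^2)\mathbf z_{n+1}$$
> $$\mathbf y_{n+1}=\rho^2\mathbf y_n+(1-\rho^2)\big[(1+\theta)\mathbf z_{n+1}-\theta\mathbf z_n\big]$$

**Quadratic proxy.** An iteration needs one product with $C$, one new gradient of $g$, and one back-substitution with a fixed matrix. No system involving $C$ is solved, and there is no line search.

**Acceleration.** Subtracting from $\omega$ the coefficients of the four points on the right-hand side leaves $\mu_1+\mu_2-\mu=0$. Hence $\mathbf z_{n+1}$ is an affine combination of earlier points minus $\mathbf p_n/\omega$, and all iterates are feasible.

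**Averaging.** The quadratic is evaluated at $\mathbf x_n$ and the remainder at $\mathbf y_n$. The output is $\mathbf z_n$.

## 3 Related work

**Optimization.** We first discuss the two extreme cases of (3), then work between them.

*Quadratics.* The rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is attained by the heavy-ball method [Polyak 1964] and is optimal [Nemirovsky 1992]. For $\beta=0$, our sequence $\mathbf x_n$ is that method. It can fail on non-quadratic functions [Lessard et al. 2016; Goujaud et al. 2023].

*Smooth strongly convex functions.* The rate $1-1/\sqrt\kappa$ is attained by triple momentum [Van Scoy et al. 2018], by ITEM [Taylor and Drori 2023], and by their proximal extensions [Upadhyaya et al. 2026]. It is optimal [Drori and Taylor 2022]. This is our case $\alpha=0$, and our $\theta$ is the extrapolation parameter of triple momentum. Pokutta and Stellato [2026] determine the exact worst-case rate of Nesterov's method itself.

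*Asymptotic rates.* For $C^2$ functions, C2M [Van Scoy and Lessard 2025] converges globally with asymptotic rate about $1-\sqrt{2/\kappa}$. Feng and Yuan [2026] give sharp local rates for Nesterov's method. The constants in such results depend on the function. Our bound is uniform and needs no second derivatives. To leading order, it is also faster than the asymptotic rate of C2M when $\alpha>2\beta$.

*Perturbed quadratics.* The closest work is that of Eftekhari et al. [2021], who study the same splitting. They freeze $\nabla g$ during inner Chebyshev steps and recover the behavior of the quadratic case when $g$ is small. Pasechnyuk-Vilensky and Takáč [2026] study the first-order sensitivity of Chebyshev methods to Hessian drift. Gradient sliding [Lan and Ouyang 2022] counts calls to two oracles separately, up to constant factors. Peaceman–Rachford splitting attains the heavy-ball rate for non-quadratic functions, but needs their proximal map [Giselsson and Boyd 2017]. To our knowledge, neither bound at rate (4) was known for $\alpha,\beta>0$.

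*Techniques.* Our upper bound combines the classical conserved energy of the leapfrog scheme with the weighted inequality behind triple momentum. The viewpoint is that of dissipative systems [Lessard et al. 2016; Scherer and Ebenbauer 2021]. Our lower bound adds Nesterov's tridiagonal quadratic [Nesterov 2004] to a chain function modeled on that of Drori and Taylor [2022], and uses the standard rotation argument (see [Carmon et al. 2020]).

**Geometric optimization.** Zhu et al. [2018] observed that a few nearly inverted elements can block the line search of methods such as AQP. Park et al. [2021] prove mesh-independent rates for preconditioned Nesterov acceleration on strongly convex, locally smooth energies. The cutoff we use for nonconvex energies is a standard device of invariant manifold theory.

## 4 Algorithm analysis

We show that the two terms of (2) exchange a quantity that neither of them creates. Proofs of the lemmas are in Appendix B.

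Let $B=\mathsf PC-\mu I$ on $\ker A$. This operator is self-adjoint, with $0\preceq B\preceq\alpha I$. For $\mathbf u\in\ker A$ define
$$\hat g(\mathbf u)=\big[g(\mathbf x_*+\mathbf u)-g(\mathbf x_*)-\nabla g(\mathbf x_*)^T\mathbf u\big]/\beta,$$
with $\hat g=0$ if $\beta=0$. Gradients of $\hat g$ are taken with respect to $\langle\cdot,\cdot\rangle$. The function $\hat g$ is convex, has a 1-Lipschitz gradient, and attains its minimum $0$ at the origin.

Put $\mathbf e_0=\mathbf x_0-\mathbf x_*$. For $n\ge-1$, define the scaled errors
$$X_n=\rho^{-n}(\mathbf x_n-\mathbf x_*),\qquad Y_n=\rho^{-n}(\mathbf y_n-\mathbf x_*),\qquad Z_n=\rho^{-n}(\mathbf z_n-\mathbf x_*),$$
$$G_n=\rho^{-n}\nabla\hat g(\mathbf y_n-\mathbf x_*),\qquad V_n=\gamma Z_n,\qquad S_n=G_n+V_{n+1}-V_n.$$

**Lemma 1.** *For $n\ge0$,*
$$X_{n+1}-X_{n-1}=(1-\rho^2)Z_{n+1},\tag{5}$$
$$Y_n-\rho Y_{n-1}=(2+\rho)V_n-\rho V_{n-1},\tag{6}$$
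$$BX_n+\frac\alpha4(X_{n+1}-2X_n+X_{n-1})+\frac{\beta\gamma}{1-\rho^2}\big((2+\rho)S_n-\rho S_{n-1}\big)=0.\tag{7}$$

The quantity exchanged at step $n$ is
$$W_n=\beta\,\big\langle(2+\rho)S_n-\rho S_{n-1},\,V_{n+1}\big\rangle.$$

### 4.1 Quadratic term

Equation (7) is a forced leapfrog scheme, whose energy is
$$\mathcal E_n=\tfrac\alpha4\|X_n-X_{n-1}\|^2+\langle X_n,BX_{n-1}\rangle.$$

**Lemma 2.** *For $n\ge0$, we have $\mathcal E_n\ge0$ and $\mathcal E_{n+1}-\mathcal E_n=-W_n$. Moreover,*
$$\tfrac\alpha4(1-\rho^2)^2\|Z_{n+1}\|^2\le2(\mathcal E_{n+1}+\mathcal E_n),\qquad\mathcal E_0\le\tfrac\alpha4(1+\rho)^2\|\mathbf e_0\|^2.$$

### 4.2 Convex term

Let $\psi=\hat g-\frac12\|\nabla\hat g\|^2$ and $\Psi_n=\rho^{-2n}\psi(\mathbf y_n-\mathbf x_*)$. Define
$$\mathcal G_n=\beta(\Psi_{n-1}+P_n),\qquad P_n=\|V_n\|^2+\rho\langle V_n,S_{n-1}\rangle+\tfrac12\|S_{n-1}\|^2.$$

**Lemma 3.** *For $n\ge0$, we have $\mathcal G_{n+1}-\mathcal G_n\le W_n$. Moreover,*
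$$\beta\gamma^2\|Z_n\|^2\le2\mathcal G_n,\qquad\mathcal G_0\le\frac{2\beta}{(2-\rho)^2}\|\mathbf e_0\|^2.$$

By the two lemmas, $\mathcal L_n=\mathcal E_n+\mathcal G_n$ is nonincreasing. Set $\Gamma=\frac\alpha4(1+\rho)^2+\beta/(2-\rho)^2>0$. Adding the two bounds on $\|Z_n\|^2$ gives, for $n\ge1$,
$$(1-\rho)^2\,\Gamma\,\|Z_n\|^2\le2(\mathcal L_n+\mathcal L_{n-1})\le4\mathcal L_0\le8\,\Gamma\|\mathbf e_0\|^2.$$
This proves our main result.

**Theorem 1.** *Under (3), for every feasible $\mathbf x_0$ and every $n\ge0$, Algorithm 1 satisfies*
$$\|\mathbf z_n-\mathbf x_*\|\le\frac{2\sqrt2}{1-\rho}\,\rho^n\,\|\mathbf x_0-\mathbf x_*\|,$$
*where $\rho$ is given by (4).*

Two comparisons follow from (4). Since $1/4<1/(2-\rho)$, we have $\mu\le(\alpha+\beta)(1-\rho)^2/(1-(1-\rho)^2)$, strictly if $\alpha>0$. Hence
$$\rho<1-1/\sqrt\kappa\quad\text{whenever }\alpha>0,\qquad\kappa=(\mu+\alpha+\beta)/\mu.$$
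Since $1/(2-\rho)\le1$, we also have $4\mu\rho/(1-\rho)^2\le\alpha+4\beta$. Equivalently,
$$\rho\le\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1},\qquad\kappa'=\frac{\mu+\alpha+4\beta}{\mu}.\tag{8}$$
So the heavy-ball rate holds globally if the non-quadratic curvature is counted four times. No smallness of $\beta$ is needed.

## 5 Optimality

Take $H=I$, no constraints, and $\mathbf x_0=0$. We consider deterministic methods that know $\mu,\alpha,\beta$ and work in rounds. In each round a method chooses two points $\mathbf u,\mathbf v$, and then receives $C\mathbf u$, $g(\mathbf v)$ and $\nabla g(\mathbf v)$. Both AQP with a fixed step and Algorithm 1 are of this kind, with one round per back-substitution.

We first build a hard instance in $\ell^2$, with coordinates indexed from $0$. Let $\xi=(\rho^k)_{k\ge0}$. Let $\mathcal W_k$ be the space of sequences supported on the first $k$ coordinates, so that $\mathcal W_0=\{0\}$.

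**Lemma 4.** *There are $C$ and $g$ on $\ell^2$ satisfying (3) such that $f$ is minimized at $\xi$, and both $C$ and $\nabla g$ map $\mathcal W_k$ into $\mathcal W_{k+1}$ for every $k\ge0$.*

In this instance the two terms cancel the shares $\mu_1\xi$ and $\mu_2\xi$ of $\mu\xi$ separately, which is why (4) is a sum. Each round reveals one coordinate of $\xi$, and a rotation argument gives the following.

**Theorem 2.** *Let $n\ge1$ and $N\ge3n+2$. For every deterministic method as above, there is a problem on $\mathbb R^N$ satisfying (3), with $\mathbf x_*\ne\mathbf x_0$, on which the output $\hat{\mathbf x}$ after $n$ rounds satisfies*
$$\|\hat{\mathbf x}-\mathbf x_*\|\ge\rho^n\|\mathbf x_0-\mathbf x_*\|.$$

Theorems 1 and 2 therefore identify $\rho$ as the exact minimax rate in this model, for all $\mu,\alpha,\beta$.

## 6 Mesh energies

Let $f(\mathbf x)=\sum_jE(T_j(\mathbf x))\,|t_j|$, where $T_j$ is the differential on the element $t_j$. Let $H$ be the Laplacian, so that
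$$\mathbf v^TH\mathbf v=\sum_j\|T_j(\mathbf v)\|_F^2\,|t_j|.$$
At a constrained critical point $\mathbf x_*$, the matrix $Q$ of [Kovalsky et al. 2016] represents $\mathsf P\nabla^2f(\mathbf x_*)$ on $\ker A$.

### 6.1 The fixed step under refinement

The terms neglected in (1) are not uniformly small over meshes. Consider the isometric distortion $E_{\rm ISO}(T)=\frac12(\|T\|_F^2+\|T^{-1}\|_F^2)$, defined for $\det T>0$. The following is proved in Appendix A.

**Proposition 1.** *There is a sequence of uniformly refined meshes of a square, with the boundary fixed at rest, on which the minimizer of the isometric distortion is the identity and $\kappa(Q)\le2$. For every sufficiently small $\delta>0$ there is a feasible map $\mathbf x_0$, common to all these meshes, with $\max_j\|T_j(\mathbf x_0)-I\|_F\le\delta$ and the following property. For every $t>0$, the step $\mathbf x_0-t\,\mathsf P\nabla f(\mathbf x_0)$ inverts a triangle on all sufficiently fine meshes.*

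### 6.2 A mesh-independent theorem

Suppose we have an estimate $F_j$ of each differential $T_j(\mathbf x_*)$, accurate to $\delta$. Natural choices are $F_j=T_j(\mathbf x_0)$ and $F_j=I$. Let $q_j$ be the second-order Taylor polynomial of $E$ at $F_j$, and set
$$\tilde E_j(T)=q_j(T)+\chi\big(\|T-F_j\|_F/\delta\big)\,\big(E(T)-q_j(T)\big).$$
The cutoff $\chi(s)$ equals $1$ on $[0,1]$, $1-2(s-1)^2$ on $[1,\frac32]$, $2(2-s)^2$ on $[\frac32,2]$, and $0$ beyond. Thus $\tilde E_j$ is defined for all matrices.

Let $M>0$ be a Lipschitz constant of $\nabla^2E$, and put $\varepsilon=M\delta$. We split $\tilde f=\sum_j\tilde E_j(T_j)|t_j|$ by
$$\mathbf v^TC\mathbf v=\sum_j\nabla^2E(F_j)[T_j(\mathbf v),T_j(\mathbf v)]\,|t_j|-8\varepsilon\,\mathbf v^TH\mathbf v,\qquad g(\mathbf x)=\tilde f(\mathbf x)-\tfrac12\mathbf x^TC\mathbf x.\tag{9}$$
The element Hessians are evaluated once and are never factorized.

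**Theorem 3.** *On any triangular or tetrahedral mesh, let $\mathbf x_*$ be a constrained critical point of $f$ at which the spectrum of $Q$ lies in $[\lambda_p,\lambda_1]\subset(0,\infty)$. Assume that, for every $j$:*

- *$\|T_j(\mathbf x_*)-F_j\|_F\le\delta$;*
- *$E$ is $C^2$, with $M$-Lipschitz Hessian, on the closed ball of radius $2\delta$ about $F_j$.*

*If $\varepsilon=M\delta<\lambda_p/9$, apply Algorithm 1 to (9) with $\mu=\lambda_p-9\varepsilon$, $\alpha=\lambda_1-\lambda_p+2\varepsilon$ and $\beta=16\varepsilon$. Then, from every $\mathbf x_0$ with $A\mathbf x_0=\mathbf b$,*
$$\|\mathbf z_n-\mathbf x_*\|\le\sqrt2\,(\sqrt{\kappa'}+1)\left(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\right)^n\|\mathbf x_0-\mathbf x_*\|,\qquad\kappa'=\frac{\lambda_1+57\varepsilon}{\lambda_p-9\varepsilon}.$$
*If $\kappa=\lambda_1/\lambda_p\ge2$ and $\varepsilon\le\lambda_p/70$, this rate is strictly smaller than $1-1/\sqrt\kappa$.*

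The proof is in Appendix A. Neither the size nor the shape of the elements enters the statement. Intermediate iterates may contain inverted elements. However, the elements on which $T_j(\mathbf z_n)$ is farther than $\delta$ from $T_j(\mathbf x_*)$ have total volume at most $\|\mathbf z_n-\mathbf x_*\|^2/\delta^2$.

**Small deformations.** Take $F_j=I$ and $\delta\le1/4$. The Hessian at $I$ is $c\,\|\operatorname{sym}U\|_F^2$, with $c=1$ for the As-Rigid-As-Possible energy and $c=4$ for $E_{\rm ISO}$. Suppose part of the boundary is prescribed, and let $K$ be the corresponding Korn constant of the domain:
$$\int\|\nabla v\|_F^2\le K\int\|\operatorname{sym}\nabla v\|_F^2\quad\text{for all $v$ vanishing on that part.}$$
If all $T_j(\mathbf x_*)$ are within $\delta$ of $I$ and $10\varepsilon<c/K$, Theorem 3 applies on every mesh of the domain with $\lambda_p=c/K-\varepsilon$ and $\lambda_1=c+\varepsilon$. This use of Korn's inequality is classical in linear elasticity [Axelsson and Gustafsson 1978].

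## 7 Concluding remarks

We determined the optimal linear rate for a quadratic plus a smooth convex function, and gave an algorithm with constant coefficients that attains it. On meshes, this replaces the quadratic model behind (1) by the true energy, with a faster rate and a mesh-independent neighborhood.

Several limitations remain. The upper and lower bounds differ by the factor $2\sqrt2/(1-\rho)\le2\sqrt{2\kappa}$, which time-varying coefficients may reduce. The lower bound concerns the class (3) with simultaneous queries. It does not cover methods that call the two oracles in sequence within a round, nor any particular mesh energy. The algorithm needs the bounds $\mu,\alpha,\beta$, and on meshes it needs the estimates $F_j$. We report no numerical experiments.

## References

AXELSSON, O., AND GUSTAFSSON, I. 1978. Iterative methods for the solution of the Navier equations of elasticity. *Comput. Methods Appl. Mech. Engrg. 15*.

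CARMON, Y., DUCHI, J., HINDER, O., AND SIDFORD, A. 2020. Lower bounds for finding stationary points I. *Math. Program. 184*.

DRORI, Y., AND TAYLOR, A. 2022. On the oracle complexity of smooth strongly convex minimization. *J. Complexity 68*.

EFTEKHARI, A., VANDEREYCKEN, B., VILMART, G., AND ZYGALAKIS, K. 2021. Explicit stabilised gradient descent for faster strongly convex optimisation. *BIT 61*.

FENG, Z., AND YUAN, H. 2026. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

GISELSSON, P., AND BOYD, S. 2017. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control 62*.

GOUJAUD, B., TAYLOR, A., AND DIEULEVEUT, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

KOVALSKY, S. Z., GALUN, M., AND LIPMAN, Y. 2016. Accelerated quadratic proxy for geometric optimization. *ACM Trans. Graph. 35*, 4.

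LAN, G., AND OUYANG, Y. 2022. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl. 82*.

LESSARD, L., RECHT, B., AND PACKARD, A. 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim. 26*.

NEMIROVSKY, A. S. 1992. Information-based complexity of linear operator equations. *J. Complexity 8*.

NESTEROV, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

PARK, J.-H., SALGADO, A., AND WISE, S. 2021. Preconditioned accelerated gradient descent methods for locally Lipschitz smooth objectives with applications to the solution of nonlinear PDEs. *J. Sci. Comput. 89*.

PASECHNYUK-VILENSKY, D., AND TAKÁČ, M. 2026. Chebyshev-exact acceleration under Hessian variation, I: Sine-Jacobi method. arXiv:2606.16671.

POKUTTA, S., AND STELLATO, B. 2026. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.

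POLYAK, B. T. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys. 4*.

SCHERER, C., AND EBENBAUER, C. 2021. Convex synthesis of accelerated gradient algorithms. *SIAM J. Control Optim. 59*.

TAYLOR, A., AND DRORI, Y. 2023. An optimal gradient method for smooth strongly convex minimization. *Math. Program. 199*.

UPADHYAYA, M., BERG THOMSEN, D., DIEULEVEUT, A., AND TAYLOR, A. 2026. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

VAN SCOY, B., FREEMAN, R., AND LYNCH, K. 2018. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett. 2*.

VAN SCOY, B., AND LESSARD, L. 2025. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168.

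ZHU, Y., BRIDSON, R., AND KAUFMAN, D. 2018. Blended cured quasi-Newton for distortion optimization. *ACM Trans. Graph. 37*, 4.

## Appendix A Energies

**Proof of Proposition 1.** Divide $\Omega=[-2,2]^2$ into four equal squares, cut each along both diagonals, and refine uniformly. The identity minimizes $E_{\rm ISO}$ on every element, and
$$\nabla E_{\rm ISO}(I+U)=4\operatorname{sym}U+O(\|U\|_F^2).$$
For $v\in H^1_0$ we have $2\int\|\operatorname{sym}\nabla v\|_F^2=\int\|\nabla v\|_F^2+\int(\operatorname{div}v)^2$. Hence the spectrum of $Q$ lies in $[2,4]$.

Let $u$ be the hat function of the vertex $(1,1)$ in the coarsest mesh, and set $\mathbf x_0(w)=w+\delta\,(u(w),0)$. The stress $\Sigma=\nabla E_{\rm ISO}(\nabla\mathbf x_0)$ is piecewise constant and vanishes outside $[0,2]^2$. The directions $-\mathsf P\nabla f(\mathbf x_0)$ are the Galerkin approximations of the solution $p\in H_0^1(\Omega)$ of $\Delta p=-\operatorname{div}\Sigma$. They therefore converge to $p$ in $H^1$.

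Up to a harmonic function, $p$ is a sum of logarithmic potentials of constant densities on coarse edges. For an edge of length $l$ leaving the origin in the unit direction $\tau$, the gradient of $\int_0^l\log|w-s\tau|\,ds$ has tangential component $\log|w|-\log|w-l\tau|$. Its normal component is bounded by $\pi$. Consequently, as $w\to0$,
$$\nabla p(w)=-\frac{\log|w|}{2\pi}\,D+O(1),\qquad D=\sum_e[\Sigma]_e\,\nu_e\tau_e^T.$$
The sum is over the edges at angles $0,\pi/4,\pi/2$. Here $\nu_e$ is the counterclockwise normal and $[\Sigma]_e$ is the jump in that direction.

On the two triangles between these edges, $u=w_2$ and $u=w_1$ respectively. Up to $O(\delta^2)$, this gives
$$D=\delta\begin{pmatrix}0&1\\1&0\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix}+2\delta\begin{pmatrix}1&0\\0&0\end{pmatrix}\begin{pmatrix}-1&1\\1&1\end{pmatrix}=\delta\begin{pmatrix}-1&1\\1&1\end{pmatrix}.$$
So $\det D<0$ for small $\delta$. For any $t>0$, it follows that $\det(\nabla\mathbf x_0+t\nabla p)<0$ almost everywhere on a small disk about the origin. The integral of this determinant over the disk is continuous under $H^1$ convergence. It is therefore negative on all fine meshes, and some triangle is inverted. □

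**Proof of Theorem 3.** Let $r=E-q_j$ and $s=\|T-F_j\|_F/\delta$. For $s\le2$,
$$\|\nabla^2r\|\le\varepsilon s,\qquad\|\nabla r\|\le\varepsilon\delta s^2/2,\qquad|r|\le\varepsilon\delta^2s^3/6.$$
The function $\chi r$ is $C^1$. Its Hessian has norm at most $\varepsilon$ for $s<1$, and vanishes for $s>2$. In between, $|\chi''|\le4$ and $|\chi'|/s\le2$, so away from $s=\frac32$,
$$\|\nabla^2(\chi r)\|\le\varepsilon\big(\chi s+|\chi'|s^2+\tfrac23s^3\big).$$
On $[1,\frac32]$ the bracket is at most $\frac98+\frac92+\frac94<8$. On $[\frac32,2]$ it equals $8s-\frac43s^3\le\frac{15}2$. Hence $\nabla(\chi r)$ is $8\varepsilon$-Lipschitz.

Up to an affine function, $g$ is the sum of the terms $(\chi r+4\varepsilon\|T_j\|_F^2)|t_j|$. It therefore satisfies (3) with $\beta=16\varepsilon$. Since $\|\nabla^2E(F_j)-\nabla^2E(T_j(\mathbf x_*))\|\le\varepsilon$, the spectrum of $\mathsf PC$ on $\ker A$ lies in $[\lambda_p-9\varepsilon,\lambda_1-7\varepsilon]=[\mu,\mu+\alpha]$.

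The gradients of $\tilde E_j$ and $E$ agree at $T_j(\mathbf x_*)$. Thus $\mathbf x_*$ is a constrained critical point of $\tilde f$, and so is its unique minimizer. Theorem 1 and (8) give the bound.

Finally, if $\kappa\ge2$ and $\varepsilon\le\lambda_p/70$, then
$$\frac{\kappa'}\kappa\le\frac{1+57/140}{1-9/70}<1.62<\big(2-\kappa^{-1/2}\big)^2.$$
Hence $\sqrt{\kappa'}+1<2\sqrt\kappa$, which is the last claim. □

## Appendix B Proofs

**Proof of Lemma 1.** Let hats on points denote their differences from $\mathbf x_*$, and let $\mathbf g_n=\nabla\hat g(\hat{\mathbf y}_n)$. Since $\mathsf P(C\mathbf x_*+\nabla g(\mathbf x_*))=0$,
$$\mathbf p_n=(B+\mu I)\hat{\mathbf x}_n+\beta\big[(1+\theta)\mathbf g_n-\theta\mathbf g_{n-1}\big].$$
All combinations of points in Algorithm 1 are affine, so the errors obey the same updates as the points. We also have
$$(1-\rho^2)(1+\theta)=\gamma(2+\rho),\qquad(1-\rho^2)\theta=\gamma\rho^2.\tag{10}$$
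Scaling the averaging steps and using (10) gives (5) and (6). For $n=0$, (6) holds by the initialization.

In the acceleration step, substitute $(1-\rho^2)\hat{\mathbf z}_{n+1}=\hat{\mathbf x}_{n+1}-\rho^2\hat{\mathbf x}_{n-1}$ in the part of $\omega$ proportional to $\alpha$. With $\mathbf s_n=\mathbf g_n+\gamma(\hat{\mathbf z}_{n+1}/\rho-\hat{\mathbf z}_n)=\rho^nS_n$, the step becomes
$$B\hat{\mathbf x}_n+\tfrac\alpha4\big(\hat{\mathbf x}_{n+1}/\rho-2\hat{\mathbf x}_n+\rho\hat{\mathbf x}_{n-1}\big)+\beta\big[(1+\theta)\mathbf s_n-\theta\mathbf s_{n-1}\big]=0.$$
Multiplying by $\rho^{-n}$ and using (10) gives (7). □

**Proof of Lemma 2.** Take the inner product of (7) with $X_{n+1}-X_{n-1}$. The first two terms give $\mathcal E_{n+1}-\mathcal E_n$. By (5), the third gives $W_n$.

Write $\|\mathbf v\|_R^2=\langle\mathbf v,R\mathbf v\rangle$ for $R\succeq0$. Then
$$4\mathcal E_n=\|X_n+X_{n-1}\|_B^2+\|X_n-X_{n-1}\|_{\alpha I-B}^2\ge0.$$
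The vector $X_{n+1}-X_{n-1}$ can be written both as $(X_{n+1}+X_n)-(X_n+X_{n-1})$ and as $(X_{n+1}-X_n)+(X_n-X_{n-1})$. Using the first form in $\|\cdot\|_B$ and the second in $\|\cdot\|_{\alpha I-B}$ gives
$$\alpha\|X_{n+1}-X_{n-1}\|^2\le8(\mathcal E_{n+1}+\mathcal E_n).$$
With (5), this is the stated bound on $Z_{n+1}$.

Finally, $X_0=\mathbf e_0$ and $X_{-1}=\rho\mathbf e_0$. So $\mathcal E_0\le\big(\frac\alpha4(1-\rho)^2+\alpha\rho\big)\|\mathbf e_0\|^2=\frac\alpha4(1+\rho)^2\|\mathbf e_0\|^2$. □

**Proof of Lemma 3.** A convex function with 1-Lipschitz gradient satisfies [Nesterov 2004, Theorem 2.1.5]
$$\hat g(\mathbf u)-\hat g(\mathbf v)\le\langle\nabla\hat g(\mathbf u),\mathbf u-\mathbf v\rangle-\tfrac12\|\nabla\hat g(\mathbf u)-\nabla\hat g(\mathbf v)\|^2.$$
With $\mathbf u^+=\mathbf u-\nabla\hat g(\mathbf u)$, this reads
$$\psi(\mathbf u)-\psi(\mathbf v)\le\langle\nabla\hat g(\mathbf u),\mathbf u^+-\mathbf v^+\rangle.\tag{11}$$
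Taking $\mathbf u=0$ shows that $\psi\ge0$.

Now take $\mathbf u=\hat{\mathbf y}_n$. Add (11) for $\mathbf v=\hat{\mathbf y}_{n-1}$, with weight $\rho^2$, to (11) for $\mathbf v=0$, with weight $1-\rho^2$. After scaling,
$$\Psi_n-\Psi_{n-1}\le\langle G_n,\ Y_n-\rho Y_{n-1}-G_n+\rho G_{n-1}\rangle.$$
Insert (6) and $G_k=S_k-V_{k+1}+V_k$ for $k=n,n-1$. The right-hand side becomes
$$\big\langle V_n+(S_n-V_{n+1}),\ V_n-(S_n-V_{n+1})+\rho S_{n-1}\big\rangle=\|V_n\|^2-\|S_n-V_{n+1}\|^2+\rho\langle V_n+S_n-V_{n+1},S_{n-1}\rangle.$$
Subtracting $\langle(2+\rho)S_n-\rho S_{n-1},V_{n+1}\rangle$ from this leaves
$$\|V_n\|^2-\|V_{n+1}\|^2+\rho\langle V_n,S_{n-1}\rangle-\rho\langle V_{n+1},S_n\rangle-\|S_n\|^2+\rho\langle S_n,S_{n-1}\rangle,$$
which equals
$$P_n-P_{n+1}-\big(\tfrac12\|S_n\|^2-\rho\langle S_n,S_{n-1}\rangle+\tfrac12\|S_{n-1}\|^2\big).$$
The last bracket is nonnegative. Multiplying by $\beta$ gives $\mathcal G_{n+1}-\mathcal G_n\le W_n$.

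Next,
$$P_n=\tfrac12\|S_{n-1}+\rho V_n\|^2+\big(1-\tfrac{\rho^2}2\big)\|V_n\|^2\ge\tfrac12\gamma^2\|Z_n\|^2.$$
Together with $\psi\ge0$, this gives the lower bound on $\mathcal G_n$.

For the initial value, $V_0=\gamma\mathbf e_0$ and $S_{-1}=\rho\nabla\hat g(\mathbf e_0)+\gamma(1-\rho)\mathbf e_0$. Hence $\|S_{-1}\|\le\|\mathbf e_0\|/(2-\rho)$, and
$$P_0\le\frac{3/2-\rho}{(2-\rho)^2}\|\mathbf e_0\|^2.$$
By (11) with $\mathbf v=0$, we have $\psi(\mathbf e_0)\le\|\mathbf e_0\|^2/4$. Since $\rho(2-\rho)\le1$, this gives $\Psi_{-1}\le\|\mathbf e_0\|^2/(4(2-\rho)^2)$. Adding the two estimates bounds $\mathcal G_0$. □

**Proof of Lemma 4.** In this proof, subscripts denote coordinates. Let $\Delta$ be the tridiagonal operator with $2$ on the diagonal and $-1$ beside it, so that $0\preceq\Delta\preceq4I$. Set $C=\mu I+\frac\alpha4\Delta$, which maps $\mathcal W_k$ into $\mathcal W_{k+1}$. A direct computation using (4) gives
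$$C\xi=\mu_2\xi+\frac\alpha{4\rho}(1,0,0,\dots).$$
We take $g(x)=\phi(x)-\frac\alpha{4\rho}x_0$. It remains to find a convex $\phi$ with $\beta$-Lipschitz gradient such that $\nabla\phi(\xi)=-\mu_2\xi$ and $\nabla\phi(\mathcal W_k)\subset\mathcal W_{k+1}$. If $\beta=0$, take $\phi=0$.

Otherwise, let $c=\mu_2/(1-\rho)$. Let $\mathcal T$ be the set of sequences $\tau$ with $\tau_0=1$ and $0\le\tau_k\le1$. Define
$$w(\tau)_k=c\rho^k(\tau_k-\rho\tau_{k+1}),$$
$$J_x(\tau)=\langle w(\tau),x\rangle+\frac{\|w(\tau)\|^2}{2\beta}+\frac{c^2}\beta\sum_{k\ge0}\rho^{2k+1}\tau_{k+1},\qquad\phi(x)=-\min_{\tau\in\mathcal T}J_x(\tau).$$
The minimum exists, since $\mathcal T$ is compact and $J_x$ is continuous in the product topology.

*Smoothness.* The function $\phi$ is a maximum of affine functions, and $-w(\tau)$ is a subgradient at $x$ for any minimizer $\tau$. Let $w,w'$ come from minimizers for $x,x'$. Because $J_x-\|w\|^2/(2\beta)$ is affine in $\tau$, adding the two optimality conditions gives
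$$\langle w'-w,\,x-x'\rangle\ge\|w-w'\|^2/\beta.$$
So this subgradient is $\beta$-Lipschitz in $x$, and is therefore the gradient of $\phi$.

*Gradient at $\xi$.* The partial derivatives of $J_x$ are
$$\frac{\partial J_x}{\partial\tau_{j+1}}=c\rho^{j+1}\Big[x_{j+1}-x_j+\frac{w_{j+1}-w_j+c\rho^j}\beta\Big],\qquad j\ge0.\tag{12}$$
They are absolutely summable and $J_x$ is convex, so the coordinate-wise optimality conditions are sufficient for a minimum.

For $x=\xi$ and $\tau\equiv1$, we have $w=\mu_2\xi$. The bracket in (12) is then
$$\rho^j\Big[-(1-\rho)\Big(1+\frac{\mu_2}\beta\Big)+\frac{\mu_2}{\beta(1-\rho)}\Big]=0,$$
because $\mu_2/\beta=(1-\rho)^2/(\rho(2-\rho))$ and $1+\mu_2/\beta=1/(\rho(2-\rho))$. Hence $\nabla\phi(\xi)=-\mu_2\xi$.

*Chain property.* Let $x\in\mathcal W_k$. Let $\tau$ minimize $J_x$ among the sequences in $\mathcal T$ with $\tau_j=0$ for all $j>k$. For $j\ge k$, we have $x_j=x_{j+1}=w_{j+1}=0$ and $w_j=c\rho^j\tau_j\le c\rho^j$. So (12) is nonnegative for these $j$, and $\tau$ minimizes $J_x$ over all of $\mathcal T$. Thus $\nabla\phi(x)=-w(\tau)\in\mathcal W_{k+1}$. □

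**Proof of Theorem 2.** Restrict the instance of Lemma 4 to $\mathcal W_n+\mathbb R\xi$. Identify this space with $\mathbb R^{n+1}$ using the first $n$ coordinate vectors and the normalized tail of $\xi$. The restricted pair $\bar C,\bar g$ satisfies (3) and keeps the chain property for $k<n$. Its minimizer $\bar\xi$ has norm $\|\xi\|$ and last coordinate $\rho^n\|\xi\|$.

For an $N\times(n+1)$ matrix $U$ with orthonormal columns $U_0,\dots,U_n$, set
$$C_U=\mu I+U(\bar C-\mu I)U^T,\qquad g_U(\mathbf x)=\bar g(U^T\mathbf x).$$
This problem satisfies (3) and has minimizer $U\bar\xi$.

We choose the columns while the method runs. In round $k=0,\dots,n-1$, once the two queries are fixed, choose $U_k$ orthogonal to the earlier columns and to all queries so far. All later columns will also be orthogonal to these queries, so $U^T$ maps the queries into $\mathcal W_k$. By the chain property, the answers depend only on $U_0,\dots,U_k$. They are therefore consistent with the final $U$.

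After the method outputs $\hat{\mathbf x}$, choose $U_n$ orthogonal to the earlier columns, to all queries, and to $\hat{\mathbf x}$. These are at most $3n+1<N$ conditions. Then
$$\|\hat{\mathbf x}-U\bar\xi\|\ge|\langle U_n,U\bar\xi\rangle|=\rho^n\|\xi\|=\rho^n\|\mathbf x_0-\mathbf x_*\|.\qquad\square$$
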